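\documentclass{ifacconf}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Cbar}{\overline{\mathcal{C}}}
\newcommand{\image}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Geometric Bound on Hidden Modes in
Distance-Based Formation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper gives a short proof of a theorem of Goldgraber Casspi and Zelazo on
linearized distance-based formation control in $\mathbb{R}^d$. If a single node
$i$ is actuated and its incident edge vectors are linearly independent, then the
uncontrollable subspace lies in the local rotational subspace $\Tcal_i$. We read
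this inclusion off the first two blocks of the Kalman matrix, in three sentences
and without eigenvectors. The other two assumptions of the original statement,
infinitesimal rigidity and $\deg(i)=d$, are not needed. We also show that these
two assumptions together imply the independence condition. Finally, for every
$d\ge2$, we give a symmetric, infinitesimally rigid framework with $\deg(i)=d+1$
in which the inclusion fails.
\end{abstract}

\begin{keyword}
Formation control, Controllability, Rigidity theory, Multi-agent systems.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A team of agents can hold a shape without a common reference frame by regulating
selected inter-agent distances (\cite{oh2015}). Near the target shape, the usual
gradient controller (\cite{krick2009}) behaves like an overdamped network of
springs. If only one agent receives an external input, some motions of this
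network cannot be excited. What do these hidden motions look like?

\cite{casspi2025} gave a geometric answer. Their main theorem concerns an
infinitesimally rigid framework in $\mathbb{R}^d$, actuated at a node with exactly
$d$ incident edges whose directions are linearly independent. It states that every
hidden motion fixes that node and preserves the lengths of those edges to first
order. Their proof first decomposes the uncontrollable subspace along the
eigenspaces of the state matrix, using the spectral theorem and a Vandermonde
argument. It then reduces the claim to a single eigenvector that vanishes at the
actuator, and concludes from the balance of forces there. We know of no other
proof; the sequel by \cite{casspi2026} treats transmission zeros instead.

For consensus networks, it is standard to bound the controllable subspace by
inspecting the leading blocks $B,AB,\dots$ of the Kalman matrix
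(\cite{zhang2014,yazicioglu2016}). \cite{pan2020} extend this method to matrix
weights along paths of positive definite edges, whereas the weights in a
distance-based formation have rank one. A related device is zero forcing
(\cite{burgarth2013}), in which the equation at one node forces a neighboring
entry to vanish.

This paper makes two contributions. First, we show that the Kalman blocks $B$ and
$AB$ already give the theorem, so that its spectral part can be deleted. The force
balance that ends our proof is the one used by \cite{casspi2025}, and is familiar
in statics as the rule for zero-force members of a truss. The simplification is to
apply it directly to an arbitrary hidden vector. Second, we examine the
assumptions. Independence is automatic for an infinitesimally rigid framework with
$\deg(i)=d$, while the bound can fail for such a framework with $\deg(i)=d+1$. The
latter confirms a possibility left open in the conclusion of \cite{casspi2025}.

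Sections~2 and~3 fix the definitions and the model. Section~4 contains the proof
and recovers the refined form of the bound. Section~5, which the proof does not
use, studies the assumptions.

\paragraph*{Notations}
A vector $v\in\mathbb{R}^{dn}$ has blocks $v_1,\dots,v_n\in\mathbb{R}^d$. We write
$\Ncal_\ell$ for the neighbors of node $\ell$, and $\deg(\ell)=|\Ncal_\ell|$. The
actuated node is always $i$, and $z_\ell:=p_\ell^*-p_i^*$ is the target position
of node $\ell$ relative to it. The symbols $\Omega,\Omega'$ stand for
skew-symmetric $d\times d$ matrices.

\section{Preliminaries}

\subsection{Frameworks and Rigidity}

A \emph{framework} $(\Gcal,p^*)$ consists of a simple undirected graph
$\Gcal=(\Vcal,\Ecal)$ on $n$ nodes and a configuration $p^*\in\mathbb{R}^{dn}$.
Let $r(p)$ collect the quantities $\frac12\|p_j-p_\ell\|^2$ over the edges. Its
Jacobian at $p^*$ is the \emph{rigidity matrix} $R$ (\cite{asimow1979}), so
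\[
  (Rv)_{j\ell}=(p_j^*-p_\ell^*)^\top(v_j-v_\ell),\qquad (j,\ell)\in\Ecal .
\]
A \emph{rigid-body motion} (RBM) is a vector with blocks
$v_\ell=\xi+\Omega z_\ell$ for some $\xi\in\mathbb{R}^d$ and some $\Omega$. Every
RBM lies in $\ker R$. The framework is \emph{infinitesimally rigid} when $\ker R$
contains nothing else.

\subsection{The Uncontrollable Subspace}

The controllable subspace of $\dot x=Ax+Bw$ is spanned by the columns of
$B,AB,A^2B,\dots$. Its orthogonal complement is the \emph{uncontrollable}, or
\emph{hidden}, subspace. For symmetric $A$, this is
\begin{equation}\label{eq:hidden}
  \Cbar=\{v: B^\top A^qv=0\ \text{ for all } q\ge0\}.
\end{equation}
\cite{casspi2025} also describe $\Cbar$ as the span of the eigenvectors of $A$
lying in $\ker B^\top$. We do not need the equivalence of the two descriptions.
Such an eigenvector satisfies $B^\top A^qv=\lambda^qB^\top v=0$, so an upper bound
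on \eqref{eq:hidden} is also an upper bound on that span.

\section{Problem Formulation}

The agents descend the potential $\frac12\|r(p)-r(p^*)\|^2$, and an input
$w\in\mathbb{R}^d$ is added to the velocity of agent $i$. Linearizing at $p^*$
gives
\begin{equation}\label{eq:lti}
  \dot x=Ax+Bw,\qquad A=-R^\top R,\qquad B=e_i\otimes I_d ,
\end{equation}
where $e_i$ is the $i$-th standard basis vector of $\mathbb{R}^n$. All results
below concern this linear model. Written in blocks, $B^\top v=v_i$ and
\begin{equation}\label{eq:block}
  (Av)_\ell=\sum_{j\in\Ncal_\ell}
  (p_j^*-p_\ell^*)(p_j^*-p_\ell^*)^\top(v_j-v_\ell).
\end{equation}

\begin{defn}[Rotational Subspaces]
Following \cite{casspi2025}, the \emph{local} and \emph{global rotational
subspaces} at $i$ are
\begin{align*}
  \Tcal_i&:=\{v: v_i=0,\ z_j^\top v_j=0 \text{ for all } j\in\Ncal_i\},\\
  \Rcal_i&:=\{v: v_\ell=\Omega z_\ell \text{ for some } \Omega
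              \text{ and all } \ell\in\Vcal\}.
\end{align*}
\end{defn}

\section{Geometric Bound on Hidden Modes}

\subsection{Locally Hidden Motions}

In a hidden motion, the actuated node has zero displacement and feels zero net
force. Forces along independent edges cannot cancel, so none of its edges is
stretched. The proof below says exactly this.

\begin{thm}[Geometric Bound]\label{thm:main}
Consider \eqref{eq:lti} for any framework in $\mathbb{R}^d$ whose edge vectors
$\{z_j\}_{j\in\Ncal_i}$ are linearly independent. Then
\[
  \Cbar\subseteq\Tcal_i .
\]
\end{thm}

\begin{pf}
If $v\in\Cbar$, then $v_i=B^\top v=0$. Hence, by \eqref{eq:block},
\begin{equation}\label{eq:balance}
  0=B^\top Av=\sum_{j\in\Ncal_i}(z_j^\top v_j)\,z_j .
\end{equation}
The $z_j$ are independent, so each coefficient $z_j^\top v_j$ is zero, and
$v\in\Tcal_i$. \qed
\end{pf}

The theorem of \cite{casspi2025} is the case in which the framework is also
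infinitesimally rigid and $\deg(i)=d$. Neither assumption was used above, and
neither plays an essential role in the original argument.

\begin{rem}[Meaning of $\Tcal_i$]
The second equality in \eqref{eq:balance} holds whenever $v_i=0$. Under the
assumption of Theorem~\ref{thm:main}, therefore,
\[
  \Tcal_i=\ker B^\top\cap\ker(B^\top A).
\]
Thus $\Tcal_i$ is the subspace obtained by keeping only the conditions $q=0$ and
$q=1$ in \eqref{eq:hidden}.
\end{rem}

\subsection{Hidden RBMs and Hidden Deformations}

\cite{casspi2025} refine their bound by separating rigid motions from
deformations. This refinement also follows without a modal decomposition.

\begin{cor}[Refined Bound]\label{cor:refined}
If the framework in Theorem~\ref{thm:main} is infinitesimally rigid, then
$\Cbar\cap\ker R=\Rcal_i$ and
\[
  \Cbar\subseteq\Rcal_i\oplus\big(\Tcal_i\cap\image R^\top\big)\subseteq\Tcal_i .
\]
\end{cor}

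\begin{pf}
The subspace $\ker A=\ker R$ consists of the RBMs $v_\ell=\xi+\Omega z_\ell$. By
\eqref{eq:hidden}, such a vector is hidden exactly when $v_i=\xi=0$. This proves
the first claim.

Again by \eqref{eq:hidden}, $A$ restricts to a symmetric operator on $\Cbar$. The
kernel and image of this operator are orthogonal complements in $\Cbar$, so
$\Cbar=\Rcal_i\oplus A\Cbar$. Both summands lie in $\Tcal_i$ by
Theorem~\ref{thm:main}, and $A\Cbar\subseteq\image R^\top$. The sum in the
statement is direct because $\Rcal_i\subseteq\ker R=(\image R^\top)^\perp$. \qed
\end{pf}

\section{Role of the Actuator's Degree}

\subsection{Minimally Connected Actuators}

The independence condition is stated by \cite{casspi2025} as a separate
assumption, which holds generically. In their setting it always holds.

\begin{prop}[Independence is Automatic]\label{prop:auto}
If $(\Gcal,p^*)$ is infinitesimally rigid in $\mathbb{R}^d$ and $\deg(i)=d$, then
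$\{z_j\}_{j\in\Ncal_i}$ is linearly independent. Consequently,
$\Cbar\subseteq\Tcal_i$.
\end{prop}

\begin{pf}
Suppose that $\sum_{j\in\Ncal_i}a_jz_j=0$ with the $a_j$ not all zero. These $d$
vectors then fail to span $\mathbb{R}^d$, so some $u\ne0$ is orthogonal to all of
them. Thus $Bu\in\ker R$, and $Bu$ is an RBM. Its $i$-th block gives $\xi=u$, and
its other blocks give $u+\Omega z_\ell=0$ for $\ell\ne i$. Multiplying by
$z_\ell^\top$ shows that $z_\ell^\top u=0$. Hence every edge vector of the
framework is orthogonal to $u$.

Now set $v_j=a_ju$ for $j\in\Ncal_i$, and $v_\ell=0$ elsewhere. Then $v\in\ker R$
and $v_i=0$, so $v_\ell=\Omega'z_\ell$ for some $\Omega'$ and all $\ell$. It
follows that
\[
  \Big(\sum_{j\in\Ncal_i}a_j^2\Big)u=\sum_{j\in\Ncal_i}a_jv_j
  =\Omega'\sum_{j\in\Ncal_i}a_jz_j=0,
\]
a contradiction. The last claim is Theorem~\ref{thm:main}. \qed
\end{pf}

\subsection{Case Study: A Centered Simplex}

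One additional edge at the actuator can break the bound. Fix $d\ge2$, and let
$\Gcal$ be the complete graph on $d+2$ nodes. Place node $i=d+2$ at the origin and
the other nodes at the vertices $z_1,\dots,z_{d+1}$ of a regular simplex inscribed
in the unit sphere. Then $\deg(i)=d+1$, $\sum_jz_j=0$, and
$\|z_j-z_k\|^2=2(d+1)/d$ for distinct $j,k\le d+1$.

\begin{prop}[A Hidden Dilation]\label{prop:simplex}
This framework is infinitesimally rigid, and $\Cbar\not\subseteq\Tcal_i$.
\end{prop}

\begin{pf}
Let $y\in\ker R$. The simplex vertices are affinely independent, so
$y_j=\xi+Mz_j$ for $j\le d+1$, with some vector $\xi$ and matrix $M$. The simplex
edges give $(z_j-z_k)^\top M(z_j-z_k)=0$. By polarization in the basis
$\{z_j-z_{d+1}\}_{j\le d}$, the matrix $M$ is skew-symmetric. The edges at $i$ now
give $z_j^\top(\xi-y_i)=0$ for all $j$, so $y_i=\xi$. Hence $y$ is an RBM.

Next, consider the dilation $v_\ell=z_\ell$. By \eqref{eq:block},
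$(Av)_i=\sum_jz_j=0$, while for $j\le d+1$,
\begin{align*}
  (Av)_j&=-z_j+\frac{2(d+1)}{d}\sum_{k=1}^{d+1}(z_k-z_j)\\
        &=-\Big(1+\frac{2(d+1)^2}{d}\Big)z_j .
\end{align*}
So $v$ is an eigenvector of $A$ with $v_i=0$, and therefore $v\in\Cbar$. However,
$z_j^\top v_j=1$ for every $j\in\Ncal_i$, so $v\notin\Tcal_i$. \qed
\end{pf}

\begin{rem}[Arbitrary Degree]
Equation \eqref{eq:balance} holds for every $v\in\Cbar$ in every framework. The
map $v\mapsto(z_j^\top v_j)_{j\in\Ncal_i}$ therefore sends $\Cbar$ into the space
of linear dependencies among the $z_j$, with kernel $\Cbar\cap\Tcal_i$. Hence
\[
  \dim\Cbar-\dim(\Cbar\cap\Tcal_i)\le\deg(i)-\rank\{z_j\}_{j\in\Ncal_i}.
\]
For the centered simplex, both sides equal $1$.
\end{rem}

\section{Conclusion}

When the edge vectors at the actuated node are linearly independent, the bound
$\Cbar\subseteq\Tcal_i$ for the linearized formation follows from the two
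equations $B^\top v=0$ and $B^\top Av=0$. This covers every infinitesimally rigid
framework with $\deg(i)=d$. The centered simplex shows that $d$ cannot be replaced
by $d+1$ in that statement. Since this example is highly symmetric, it does not
decide whether the bound holds for generic rigid frameworks with $\deg(i)>d$.

\end{document}
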